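# Exact minimax risks and deviation bounds for anisotropic Besov classes of unbounded densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a density on $[0,1]^d$ under $\mathbb L^p$ loss, $1\le p<\infty$. Each direction has its own smoothness and its own integrability index, the latter being at least $1$ when $d\ge2$. We treat the classes whose embedding exponent $\gamma$ lies in $[0,1/p)$. They are bounded in $\mathbb L^p$ and contain unbounded densities. We determine their minimax risk up to constants, logarithmic factors included, and attain it adaptively. We also determine the smallest error that can be guaranteed with probability $1-e^{-t}$. This is done for all $t\in[2,n]$ when $\gamma>2/p-1$, and for $t$ up to an explicit power of $n$ otherwise. Finally, we show that adaptation to both the class and the confidence level is impossible.

**Keywords and phrases:** Density estimation, anisotropic Besov spaces, minimax risk, minimax quantiles.

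## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with an unknown density $f$ on $[0,1]^d$, and let $p\in[1,\infty)$. We measure the difficulty of estimating $f$ over a class $\mathcal F$ by the minimax risk and the minimax quantiles

$$\mathcal R_p(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\big[\|\hat f-f\|_p^p\big]^{1/p},$$

$$\mathcal Q_p(\mathcal F,t)=\inf\Big\{\varepsilon>0:\ \exists \hat f,\ \sup_{f\in\mathcal F}\mathbb P_f\big[\|\hat f-f\|_p>\varepsilon\big]\le e^{-t}\Big\}.$$

Requiring $\hat f$ to take values in $\mathcal F$ only changes these quantities by a constant factor.

Consider first a ball of the Besov space $\mathcal B^\alpha_{\pi,\infty}$ on $[0,1]$, with $\pi<p$. When $\alpha>1/\pi$, its elements are bounded and the rates go back to [DJKP96]. When $\alpha\in(1/\pi-1/p,1/\pi]$, Birgé [Bir14] discovered, for $p=2$, that the usual exponent $\alpha/(1+2\alpha)$ may fail. Sart [Sar21] then proved for every $p$ that the risk lies between constant multiples of $n^{-\psi}$ and $(\log n)^\beta n^{-\psi}$, for some $\beta$ and

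$$\psi=\min\Big\{\frac{\alpha}{1+2\alpha},\ \frac{\alpha-1/\pi+1/p}{1+\alpha-1/\pi}\Big\}.$$

He asked whether logarithmic factors are needed. They were known to be unnecessary for $p=1$, see [Bir06].

In higher dimension, [Aka12] studies anisotropic classes under $\mathbb L^2$ loss. For general $p$, and with one integrability index per direction, rates on $\mathbb R^d$ are obtained up to logarithmic factors in [GL14, LW19]. Those rates assume that the density of the observations is bounded. Minimax quantiles are studied systematically in [MVS24]. We are not aware of sharp results on them for classes of unbounded densities.

We strengthen Theorem 1 of [Sar21] in three ways.

- We find the exact order of the risk. Logarithmic factors are absent in general, but necessary on certain boundaries.
- We do so for anisotropic classes in any dimension, under assumption (2) below. Some directions may then play no role in the integrability of $f$. This changes the exponent and can remove the logarithm at the elbow.
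- We find the dependence on the confidence level, in the range of $t$ given in Theorem 1. The exponent caused by unbounded densities can govern the large deviations even when the risk has its usual order.

Our estimator expands $f$ on tensor products of the piecewise polynomial wavelets of [Alp93]. The use of tensor bases for anisotropy comes from [Neu00]. The threshold of a coefficient depends on its rank, an idea found in [ABDJ06, BBS+15] and related to the penalties of [BM01, LMR25]. As in [JLL04, RBRTM11], the thresholds also estimate the noise level. We compute them from the ordered cell counts, and we add the errors of the different resolutions through their decreasing rearrangements.

Section 2 states the rates. Section 3 describes the estimator and the intermediate bounds. Section 4 contains the proofs.

## 2. Minimax results

### 2.1. Besov classes

Let $\alpha_1,\dots,\alpha_d>0$ and $\pi_1,\dots,\pi_d\in[1,\infty]$. When $d=1$, we also allow $\pi_1\in(0,1)$. Put $r_i=\lfloor\alpha_i\rfloor+1$. Let $\Delta_{h,i}f$ be the difference of order $r_i$ and step $h$ in direction $i$, set to $0$ when one of the points involved leaves the cube. For $R>0$, we define

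$$|f|_i=\sup_{h>0}h^{-\alpha_i}\|\Delta_{h,i}f\|_{\pi_i},\qquad \mathcal B=\big\{f\text{ density on }[0,1]^d:\ \max_i|f|_i\le R\big\}.$$

For $d=1$, this is the class of [Sar21].

Define $\alpha$ and the *embedding exponent* $\gamma\in\mathbb R$ by

$$\frac1\alpha=\sum_{i=1}^d\frac1{\alpha_i},\qquad \sum_{i=1}^d\frac{(1/\pi_i-\gamma)_+}{\alpha_i}=1, \tag{1}$$

and put $\sigma_i=1/\pi_i-\gamma$. Throughout the paper we assume

$$0\le\gamma<1/p. \tag{2}$$

The proofs show that $\mathcal B$ is then bounded in $\mathbb L^p$ and contains unbounded densities. For $d=1$, we have $\gamma=1/\pi-\alpha$, and (2) reads $\alpha\in(1/\pi-1/p,1/\pi]$.

The constants $c,C$, those hidden in $\asymp$, and the meaning of "$n$ large" may depend on $p$, the class, and auxiliary fixed parameters. They never depend on $n$, $t$ or $f$.

### 2.2. Minimax results

Set

$$\psi_1=\frac{\alpha}{1+2\alpha},\qquad\psi_2=\frac{1/p-\gamma}{1-\gamma},\qquad\psi=\min\{\psi_1,\psi_2\}.$$

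We call the class *critical* if $\psi_1=\psi_2$ and $\sigma_i\ge0$ for all $i$. Let $\mathcal P=\{i:\pi_i=p\}$ and $\kappa=\sum_{i\in\mathcal P}1/\alpha_i$. Put $\tau=(1-\psi\kappa)/p$ for a critical class, and $\tau=0$ otherwise.

Write $L=\log_2n$, and let $\ell_n=1$ if $\gamma>0$ and $\ell_n=L$ if $\gamma=0$. Define

$$\varepsilon_n=n^{-\psi_1}+\Big(\frac{\ell_n^2}{n}\Big)^{\psi_2}L^\tau,\qquad \Omega(x)=\begin{cases}x^{\psi_2}&\text{if }\gamma>0,\\ (x\log(e/x))^{1/p}&\text{if }\gamma=0.\end{cases}$$

**Theorem 1.** *Assume (2). For $n$ large,*

$$\mathcal R_p(\mathcal B)\asymp\varepsilon_n .$$

*If $\psi_2<1/2$, that is, if $\gamma>2/p-1$, then uniformly in $t\in[2,n]$,*

$$\mathcal Q_p(\mathcal B,t)\asymp\varepsilon_n+\Omega(t/n). \tag{3}$$

*If $\psi_2\ge1/2$, then (3) holds uniformly in $t\in[2,n^a]$ for every fixed $a<1/(1+2\alpha)$.*

In the setting of [Sar21], where $d=1$ and $\pi<p$, the theorem gives the following answer to the question of logarithmic factors.

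| Parameters | Order of $\mathcal R_p(\mathcal B)$ |
|---|---|
| $\alpha<1/\pi$ and $\psi_1\ne\psi_2$ | $n^{-\psi}$ |
| $\alpha<1/\pi$ and $\psi_1=\psi_2$ | $n^{-\psi}(\log n)^{1/p}$ |
| $\alpha=1/\pi$ and $p<\pi+2$ | $n^{-\psi}$ |
| $\alpha=1/\pi$ and $p=\pi+2$ | $((\log n)^3/n)^{1/p}$ |
| $\alpha=1/\pi$ and $p>\pi+2$ | $((\log n)^2/n)^{1/p}$ |

The positive parts in (1) matter when $d\ge2$. Take $p=2$, $(\alpha_1,\pi_1)=(3/5,1)$ and $(\alpha_2,\pi_2)=(1,\infty)$. Then $\gamma=2/5$ and the rate is $n^{-1/6}$. Omitting the positive parts would predict the usual rate $n^{-3/14}$.

When $\gamma>0$ and $\psi_1<\psi_2<1/2$, the risk has its usual order $n^{-\psi_1}$. By (3), this accuracy can be guaranteed only up to $t\asymp n^{1-\psi_1/\psi_2}$. Beyond that point the optimal error is $(t/n)^{\psi_2}$.

The condition $\psi_2<1/2$ holds for every $p>2$, and for $p=2$ when $\gamma>0$. When it fails, we do not determine the exact order of the quantiles outside the stated range.

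The upper bounds follow from Theorem 6 below. The lower bounds come from:

**Proposition 2.** *Assume (2). For $n$ large and all $t\in[2,n]$,* $\mathcal Q_p(\mathcal B,t)\ge c(\varepsilon_n+\Omega(t/n))$.

Our estimator adapts to the class but uses the value of $t$. As for the estimation of a mean [DLLO16], this dependence cannot be removed.

**Proposition 3.** *Assume (2), $\gamma>0$ and $\psi_2<\psi_1$. For every $A>0$ there is $A'>0$ such that, for $n$ large, every estimator with*

$$\sup_{f\in\mathcal B}\mathbb P_f\big[\|\hat f-f\|_p>An^{-\psi}\big]\le1/2$$

*satisfies $\mathbb P[\|\hat f-1\|_p>n^{-\psi}]>n^{-A'}$ under the uniform density.*

The uniform density belongs to all our classes. An estimator that is optimal on $\mathcal B$ at a fixed confidence level is therefore suboptimal at $t=A'\log n$ on any class satisfying (2) with a larger exponent $\psi$.

## 3. Estimation procedure

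For $z\in\mathbb R^M$, let $z^*(l)$ be the $l$-th largest modulus of its entries, with $z^*(l)=0$ for $l>M$. Let $z^{**}(l)$ be the average of the $l$ largest. For a function $g$, let $g^*$ be its decreasing rearrangement and $g^{**}(x)=x^{-1}\int_0^xg^*$. We shall use

$$(z+z')^*(l+l'-1)\le z^*(l)+z'^*(l'). \tag{4}$$

Norms of vectors are unnormalized, and $\|Z\|_{(k)}=\mathbb E[|Z|^k]^{1/k}$.

### 3.1. Collection of partitions

A *level* is a vector $\mathbf j\in\mathbb N^d$, with $0\in\mathbb N$. It defines the partition of the cube into dyadic cells $I$ with sides $2^{-j_1},\dots,2^{-j_d}$. We always write $m=|\mathbf j|=\sum_ij_i$, and $M=2^m$ for the number of cells.

Fix $r\in\mathbb N$. Let $S_j$ be the space of piecewise polynomials of degree at most $r$ on the dyadic intervals of length $2^{-j}$. In dimension one, level $0$ carries an orthogonal basis of $S_1$. Level $j\ge1$ carries the copies of an orthogonal basis of $S_1\ominus S_0$ on each interval of length $2^{-j}$. All these functions are normalized to have supremum norm $1$.

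We take their tensor products. Fixing the level and the type of basis function in each coordinate gives a *block* $(\varphi_I)_I$, with one function per cell, such that $|\varphi_I|\le\mathbb 1_I$ and $\|\varphi_I\|_2^2\asymp1/M$. Each level has at most $(2r+2)^d$ blocks. Sums over $\mathbf j$ include these blocks implicitly.

### 3.2. Projection estimators

In a given block, put

$$Y_I=\sum_{s=1}^n\varphi_I(X_s),\quad N_I=\sum_{s=1}^n\mathbb 1_I(X_s),\quad y_I=\mathbb E[Y_I],\quad\mu_I=\mathbb E[N_I].$$

Note that $|y_I|\le\mu_I$. To a vector $z$ we associate the function

$$F_{\mathbf j}(z)=\sum_I\frac{z_I\varphi_I}{n\|\varphi_I\|_2^2}.$$

Thus $F_{\mathbf j}(y)$ is the projection of $f$ on the block, and $F_{\mathbf j}(Y)$ is its unbiased estimator.

### 3.3. Thresholding rule

Let $\Lambda\ge0$ be non-increasing on $\{1,\dots,M\}$. The vector $T_\Lambda Z$ is obtained by soft-thresholding the entry of $Z$ with the $l$-th largest modulus at $\Lambda(\lceil l/3\rceil)$. Ties are broken in a fixed order.

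Let $t\in[p,n]$. If $t\le2^{\sqrt L}$, set

$$k=k_m=\Big\lceil t+4p\Big(1+\frac{L}{1+(m-L)_+}\Big)\Big\rceil,\qquad Z_I=Y_I\mathbb 1_{N_I\ge k},\qquad\tilde N_I=N_I\mathbb 1_{N_I\ge k},$$

$$\Lambda(l)^2=\max_{l'\ge l}\tilde N^*(l')\Big\{8+4\log\frac{l'}l+\frac{6k\log(el)}l\Big\}. \tag{5}$$

If $t>2^{\sqrt L}$, set

$$Z=Y,\qquad \xi_l=\frac{2t}l+4\log\frac{eM}l,\qquad\Lambda(l)=2\sqrt{N^{**}(l)\xi_l}+4\xi_l. \tag{6}$$

In both cases, we put $\hat y=T_\Lambda Z$ and $\hat f_t=\sum_{\mathbf j}F_{\mathbf j}(\hat y)$. A cell with at most one observation does not contribute, so this sum is almost surely finite.

### 3.4. Risk bound

The loss is controlled by two deterministic inequalities. For a non-negative array $a=(a_{\mathbf j,v})$ indexed by blocks and integers $0\le v\le|\mathbf j|$, set

$$\mathcal N(a)=\Big[\sum_{v\ge0}2^{-v}\Big(\sum_{|\mathbf j|\ge v}a_{\mathbf j,v}\Big)^p\Big]^{1/p}\le\sum_{v,\mathbf j}2^{-v/p}a_{\mathbf j,v}.$$

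**Proposition 4.**

*(i) Let $Z=z+\zeta$ and $\rho(l)=\max_{l'\ge l}(\zeta^*(2l'-1)-\Lambda(l'))_+$. Then, for all $l\le M$,*

$$(T_\Lambda Z-z)^*(5l-4)\le2\min\{z^*(l),\Lambda(l)\}+\rho(l).$$

*(ii) Suppose that each block carries a vector $z$ with $(M/n)z^*(6l-5)\le a_{\mathbf j,v}$ for $l=2^{m-v}$ and $0\le v\le m$. Then*

$$F_{\mathbf j}(z)^*\le C\sum_{v\le m}a_{\mathbf j,v}\mathbb 1_{[0,12\cdot2^{-v}]},\qquad\Big\|\sum_{\mathbf j}|F_{\mathbf j}(z)|\Big\|_p\le C\mathcal N(a). \tag{7}$$

### 3.5. Approximation

Put $\lambda_v=2^{-(1-\gamma)v}$, so that $\lambda_v^{\psi_2}=2^{\gamma v-v/p}$. Let $b_v=1$ if $\gamma>0$ and $b_v=1+v$ if $\gamma=0$. For $v\le|\mathbf j|$, define

$$w=w(\mathbf j,v)=\max_{i:\,j_i\ge1}(\alpha_ij_i-v\sigma_i),\qquad w(\mathbf 0,0)=0.$$

Finally, let $m_1=L/(1-\gamma)$.

**Proposition 5.** *Assume (2), $r>\max_i\alpha_i-1$ and $f\in\mathcal B$. Write $l=2^{m-v}$.*

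*(i) We have $w\ge\alpha(m-v)$. For every $\theta>0$, $\sum_{|\mathbf j|\ge v}2^{-\theta w}\le C$ uniformly in $v$.*

*(ii) For some $u\in\{\pi_1,\dots,\pi_d\}$ depending on $(\mathbf j,v)$,* $y^*(l)\le l^{-1/u}\|y\|_u\le C(n/M)2^{\gamma v-w}$.

*(iii)* $\mu^{**}(l)\le C(n/M)2^{\gamma v}b_v$.

*(iv) If $\gamma>0$, then $\|\mu\|_{2/\gamma}=n\lambda_m\eta_{\mathbf j}$, where $\sum_{|\mathbf j|=m}\eta_{\mathbf j}^{1/2}\le C$ for every $m$.*

*(v)* $\sum_{|\mathbf j|>m_1}n^{-1}M^{1-1/p}\|y\|_p\le Cn^{-\psi}$.

### 3.6. Minimax bound

**Theorem 6.** *Assume (2) and $r>\max_i\alpha_i-1$, and let $\theta\in(0,1/2)$. For $n$ large, all $t\in[p,n]$ and all $f\in\mathcal B$,*

$$\mathbb P_f\Big[\|\hat f_t-f\|_p>C\big(\varepsilon_n+\Omega(t/n)+(t/n)^\theta\big)\Big]\le e^{-t}.$$

*Moreover, the choice $t=p$ gives $\mathbb E_f[\|\hat f_p-f\|_p^p]^{1/p}\le C\varepsilon_n$.*

The only tuning parameters are $p$, $r$ and $t$. In particular, $\hat f_p$ is minimax up to constants on all these classes at once.

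Theorem 1 follows by applying this result with $\max\{t,p\}$. If $\psi_2<1/2$, choose $\theta>\psi_2$. Otherwise, choose $\theta$ with $(1-a)\theta\ge\psi_1$. The lower bound on the risk follows from Proposition 2 and Markov's inequality, which gives $\mathcal R_p(\mathcal B)\ge e^{-2/p}\mathcal Q_p(\mathcal B,2)$.

### 3.7. Computational statistics

**Proposition 7.** *If $p>1$, Theorem 6 remains true when the levels with $m>pL/(p-1)$ are discarded. The estimator can then be computed in $O(n(\log n)^{d+1})$ operations.*

For comparison, the algorithm of [Sar21] uses $O(n^{p/(p-1)}\log n)$ operations to cover the unbounded classes in dimension one.

## 4. Proofs

### 4.1. Proof of Proposition 2

The spike construction extends that of [Bir14, Sar21]. The use of many scales at an elbow follows [DJKP97].

We first explain how smoothness is checked. Let $g$ be smooth and vanish outside a union of boxes of total volume $V$, whose $i$-th sides are at least $h_i$. Suppose that $|g|\le a$, $|\partial_i^{r_i}g|\le Cah_i^{-r_i}$ and $aV^{1/\pi_i}\le c'h_i^{\alpha_i}$. Using the derivative for $h\le h_i$, and $\|g\|_{\pi_i}$ otherwise, we get

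$$\|\Delta_{h,i}g\|_{\pi_i}\le Cc'h_i^{\alpha_i}\min\{1,(h/h_i)^{r_i}\}. \tag{8}$$

Suppose now that functions $g_v$ satisfy (8) with scales $h_i$ that are distinct terms of a geometric sequence of fixed ratio. Since $0<\alpha_i<r_i$, summing (8) gives $|\sum_vg_v|_i\le Cc'$. When $\pi_i<1$, one sums the $\pi_i$-th powers.

*A singular density.* Let $H_{i,v}=2^{-v(\sigma_i)_+/\alpha_i}$ and $Q_v=\prod_i[0,H_{i,v}]$. By (1), $Q_v$ has volume $2^{-v}$. We may assume $\sigma_1>0$. Fix an integer $\nu$ such that $H_{i,\nu}\le1/2$ whenever $\sigma_i>0$.

Take a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. On the cube, set

$$\Phi_v(x)=\prod_i\chi(x_i/H_{i,v}),\qquad g_v=2^{\gamma v}\Big(\Phi_v-\int\Phi_v\Big),\qquad f_0=1+c_0\sum_{v\ge0}g_v.$$

If $\sigma_i\le0$, then $g_v$ does not depend on $x_i$. If $\sigma_i>0$, it satisfies (8) with $h_i=H_{i,v}$ and $c'$ bounded. Also $\sum_v2^{\gamma v}\int\Phi_v<\infty$. For $c_0$ small, $f_0$ is therefore a density with $f_0\ge1/2$ and $\max_i|f_0|_i\le R/2$. The support of $\Phi_v$ lies in $Q_{v-\nu}$ for $v\ge\nu$, so

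$$f_0\ge c\,2^{\gamma v}b_v\quad\text{on the support of }\Phi_v. \tag{9}$$

Below, $c_1>0$ is a sufficiently small constant. In particular, the perturbations of $f_0$ stay in $\mathcal B$.

*The term $\Omega(t/n)$.* Let $f_1=f_0+c_1g_v$. By (9), the Kullback–Leibler divergence satisfies

$$K(f_1,f_0)\le\int\frac{(f_1-f_0)^2}{f_0}\le C(\lambda_v/b_v+\lambda_v^2)\le C\lambda_v/b_v.$$

Take the smallest $v$ with $\lambda_v/b_v\le c_2t/n$. For $c_2$ small, $nK(f_1,f_0)\le t/4$ and $\int\Phi_v\le1/2$. Hence $\|f_1-f_0\|_p\ge c\lambda_v^{\psi_2}\ge c\,\Omega(t/n)$.

By the Bretagnolle–Huber inequality, any test has an error probability of at least $e^{-t/4}/4>e^{-t}$. Thus $\mathcal Q_p(\mathcal B,t)\ge c\,\Omega(t/n)$. Since the quantiles increase with $t$, it remains to show $\mathcal Q_p(\mathcal B,2)\ge c\varepsilon_n$.

Fix a smooth function $\phi\ne0$, compactly supported in $(0,1)^d$, with $\int\phi=0$ and $|\phi|\le1$. Let $\phi_J$ be its affine copy on a box $J$.

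**Claim 1.** *Consider disjoint boxes arranged in finitely many groups. Group $s$ has $K_s\ge4$ boxes of volume $V_s$, on which $f_0\ge\beta_s\ge a_s>0$. Suppose that $na_s^2V_s/\beta_s\le(\log K_s)/6$, and that $f_0+\sum_sa_s\phi_{J_s}\in\mathcal B$ for every choice of one box $J_s$ per group. Then $\mathcal Q_p(\mathcal B,2)^p\ge c\sum_sa_s^pV_s$.*

*Proof.* Draw the $J_s$ independently and uniformly. Given an estimator, decode each $J_s$ by minimum $\mathbb L^p$ distance on the boxes of its group. A mistake contributes at least $ca_s^pV_s$ to the $p$-th power of the loss.

Condition on the other groups. Each hypothesis is within divergence $na_s^2V_s/\beta_s$ of the law of the sample with no bump in group $s$. By Fano's inequality, a mistake has probability at least $1-1/6-\log2/\log4=1/3$.

The proportion of mistakes, weighted by $a_s^pV_s$, lies in $[0,1]$ and has mean at least $1/3$. It is therefore at least $1/5$ with probability at least $1/6>e^{-2}$. ∎

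*The term $n^{-\psi_1}$.* Pack the cube with boxes of sides $n^{-\psi_1/\alpha_i}$, in groups of four, and take $a_s=c_1n^{-\psi_1}$. Then $na_s^2V_s=c_1^2$, and (8) and Claim 1 apply.

*The term $(L^2/n)^{1/p}$ when $\gamma=0$.* Take $v=\lfloor L-2\log_2L\rfloor$. Pack $Q_{\lfloor L/4\rfloor}$ with translates of $Q_v$, forming a single group with $a_s=c_1$. Then $\beta_s\ge cL$, $\log K_s\ge cL$ and $V_s\asymp L^2/n$. Again (8) and Claim 1 apply.

This settles the non-critical classes.

*Critical classes.* Let $\varepsilon=(\ell_n^2/n)^\psi L^\tau$. Define $w_v$ by the equivalent relations

$$\lambda_v^\psi2^{-w_v}=\varepsilon L^{-1/p},\qquad 2^{-w_v/\psi}=\frac{\ell_n^2L^{-\kappa/p}}{n\lambda_v}. \tag{10}$$

We use all multiples $v$ of $\nu$ in $[L/2,3L/4]$, for which $w_v\asymp L$. At scale $v$, take the amplitude $a_v=c_12^{\gamma v-w_v}$ and boxes with sides $h_{i,v}$ given by

$$h_{i,v}^{\alpha_i}=\begin{cases}2^{-w_v-v\sigma_i}=\varepsilon L^{-1/p}\,2^{v(1/p-1/\pi_i)}&\text{if }i\notin\mathcal P,\\ 2^{-w_v-v\sigma_i}L^{1/p}=\varepsilon&\text{if }i\in\mathcal P.\end{cases}$$

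Then $h_{i,v}=o(H_{i,v})$, the volume is $V_v=2^{-v-w_v/\alpha}L^{\kappa/p}$, and $na_v^2V_v=c_1^22^{\gamma v}\ell_n^2$. We form a number of groups of order $2^{-v}/V_v$, as follows.

- If $\gamma>0$, use groups of four boxes in $Q_v\cap\{x_1>H_{1,v}/2\}$. These regions are disjoint, and $f_0\ge c2^{\gamma v}$ on them.
- If $\gamma=0$, cut $Q_{\lfloor L/4\rfloor}$ into $\lceil L\rceil$ equal slabs along the first coordinate, and give one slab to each $v$. There is room for $cn^{1/4}/L$ boxes per group, and $f_0\ge cL$.

In both cases the divergence condition of Claim 1 holds.

For $i\notin\mathcal P$, the perturbation at scale $v$ satisfies (8) with $c'\le Cc_1$, and the scales $h_{i,v}$ are geometric in $v$. For $i\in\mathcal P$, the supports being disjoint, the whole perturbation $g$ satisfies $\|g\|_p\le Cc_1\varepsilon$ and $\|\partial_i^{r_i}g\|_p\le Cc_1\varepsilon^{1-r_i/\alpha_i}$. In either case $|g|_i\le Cc_1$.

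Each $v$ contributes an amount of order $a_v^p2^{-v}=c_1^p\varepsilon^p/L$ in Claim 1. The number of scales is of order $L$, which ends the proof. ∎

### 4.2. Proof of Proposition 3

Let $f_1=1+c_1g_v\in\mathcal B$. Choose $v$ with $\lambda_v\asymp1/n$ and with $n\lambda_v$ large enough that $\|f_1-1\|_p>(A+1)n^{-\psi}$. We have $f_1\le1$ outside the support of $\Phi_v$, so $nK(f_1,1)\le Cn\lambda_vv\le C\log n$.

The event $E=\{\|\hat f-f_1\|_p\le An^{-\psi}\}$ has probability at least $1/2$ under $f_1$. By the data processing inequality, its probability under the uniform density satisfies

$$\tfrac12\log(1/\mathbb P[E])\le C\log n+\log2.$$

On $E$, we have $\|\hat f-1\|_p>n^{-\psi}$. ∎

### 4.3. Proof of Proposition 4

(i) Write $\hat z=T_\Lambda Z$. By (4), $Z^*(3l-2)\le z^*(l)+\Lambda(l)+\rho(l)$. Since $z^*$, $\rho$ and $\Lambda$ are non-increasing,

$$\hat z^*(3l-2)\le z^*(l)+\rho(l),\qquad(\hat z-Z)^*(3l-2)\le\Lambda(l).$$

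Applying (4) again gives

$$(\hat z-z)^*(4l-3)\le2z^*(l)+\rho(l),\qquad(\hat z-z)^*(5l-4)\le2\Lambda(l)+\rho(l).$$

(ii) Every rank in $\{1,\dots,M\}$ lies in $[6l-5,12l]$ for some power of two $l\le M$. This proves the first inequality.

By duality and the Hardy–Littlewood inequality $\int|gh|\le\int g^*h^*$, we have $\|\sum|F_{\mathbf j}(z)|\|_p\le\|\sum F_{\mathbf j}(z)^*\|_p$. The $p$-th power of the right-hand side is at most

$$C\sum_v2^{-v}\Big(\sum_{v'\le v}\sum_{\mathbf j}a_{\mathbf j,v'}\Big)^p.$$

Young's convolution inequality bounds this by $C\mathcal N(a)^p$. ∎

### 4.4. Proof of Proposition 5

(i) If $w<0$, then $j_i<v(\sigma_i)_+/\alpha_i$ whenever $j_i\ge1$. By (1) this gives $m<v$, which is excluded. Hence $w\ge0$, and $j_i\le(w+v(\sigma_i)_+)/\alpha_i$ for all $i$. These bounds add up to $v+w/\alpha$, which proves the first assertion.

They also show that the conditions $m\ge v$ and $w\le W$ confine each $j_i$ to an interval of length $W/\alpha$. There are at most $(1+W/\alpha)^d$ such levels, and the second assertion follows.

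(ii) The case $\mathbf j=\mathbf 0$ follows from $|y_I|\le n$. Otherwise, take $i$ attaining the maximum in $w$, and $u=\pi_i$. It suffices to prove

$$\|y\|_{\pi_i}\le C(n/M)M^{1/\pi_i}2^{-\alpha_ij_i}. \tag{11}$$

In the variable $x_i$, the function $\varphi_I$ is orthogonal to polynomials of degree at most $r$.

Suppose first that $\pi_i\ge1$. We use Whitney's inequality with the averaged modulus of smoothness [DL93, Chapter 6, Sections 4 and 5]. It states that the $\mathbb L^1(J)$ distance from a univariate function $g$ to the polynomials of degree less than $r_i$ is at most $C|J|^{-1}\int_0^{|J|}\|\Delta_h^{r_i}g\|_{\mathbb L^1(J)}\,dh$, the differences being taken within the interval $J$. Applied on each line in direction $i$, it gives

$$|y_I|\le Cn\int_Ig_{i,j_i},\qquad g_{i,j}=2^j\int_0^{2^{-j}}|\Delta_{h,i}f|\,dh,\qquad\|g_{i,j}\|_{\pi_i}\le R2^{-\alpha_ij}. \tag{12}$$

Hölder's inequality then yields (11).

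Suppose now that $d=1$ and $\pi<1$. Let $E_I$ be the $\mathbb L^1(I)$ distance from $f$ to the polynomials of degree at most $r$. Since $\alpha>1/\pi-1$, Claim 1 of [Sar21] gives $(\sum_IE_I^\pi)^{1/\pi}\le CM^{-(\alpha+1-1/\pi)}$. As $|y_I|\le nE_I$, (11) follows.

(iii) By (i), (ii) and (7), the series $\sum_{\mathbf j}F_{\mathbf j}(y)$ converges in $\mathbb L^p$. Its sum has the same integrals as $f$ on all dyadic cells, so it equals $f$. The first part of (7) then gives, for any set $E$ of volume $2^{-v}$,

$$\int_Ef\le C\sum_{v'\ge0}2^{\gamma v'}\min\{2^{-v},2^{-v'}\}\le C\lambda_vb_v.$$

Take for $E$ the union of the $l$ heaviest cells.

(iv) Let $\bar f_{\mathbf j}$ be the function obtained by averaging $f$ on each cell, so that $\eta_{\mathbf j}=M^{-\gamma/2}\|\bar f_{\mathbf j}\|_{2/\gamma}$. Only the levels $\mathbf j'\le\mathbf j$ contribute to these averages, and averaging contracts the norm. By (7),

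$$\|\bar f_{\mathbf j}\|_{2/\gamma}\le C\sum_{\mathbf j'\le\mathbf j}\ \sum_{v\le|\mathbf j'|}2^{\gamma v/2-w(\mathbf j',v)}.$$

The subadditivity of the square root and (i) give

$$\sum_{|\mathbf j|=m}\|\bar f_{\mathbf j}\|_{2/\gamma}^{1/2}\le C\sum_{m'\le m}(1+m-m')^d\sum_{v\le m'}2^{\gamma v/4}\le C2^{\gamma m/4}.$$

(v) Choose $\alpha'\in(\psi_1,\alpha)$ different from $1/p-\gamma$. By (ii) and (i), the sum is at most

$$C\sum_{|\mathbf j|>m_1}\sum_{v\le m}\lambda_v^{\psi_2}2^{-w}\le C\sum_v2^{-(1/p-\gamma)v-\alpha'(m_1-v)_+}\le C(n^{-\psi_2}+n^{-\alpha'}).\qquad∎$$

### 4.5. Proof of Theorem 6

We start with two summation tools. For $x\in(0,1]$ and a positive $\theta\ne\psi_2$,

$$\sum_{v\ge0}\lambda_v^{\psi_2}\min\{1,xb_v/\lambda_v\}^\theta\le C(\Omega(x)+x^\theta). \tag{13}$$

To see this, split the sum at the first $v$ with $xb_v\ge\lambda_v$ and sum the geometric terms on each side.

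Next, put $U_A(\mathbf j,v)=\min\{2^{-w},(A2^{m-v})^{1/2}\}$.

**Lemma 1.** *Fix $v$, $w_0\ge0$, $A>0$, $\theta\in(0,1]$ and a set $\mathcal J$ of levels with $m\ge v$. Suppose that some reals $z_1,\dots,z_d$ satisfy $A2^{\sum z_i-v}\le2^{-2w_0}$, and that $j_i\le z_i+(w-w_0)_+/\alpha_i$ on $\mathcal J$ for all $i$. Then $\sum_{\mathcal J}U_A^\theta\le C2^{-\theta w_0}$, with $C$ independent of $v,w_0,A,\mathcal J$.*

*Proof.* For $q\in\mathbb N$, consider the levels with $(w-w_0)_+\in[q,q+1)$. Summing a geometric series in each coordinate gives, for fixed $s>0$,

$$\sum(A2^{m-v})^s\le C2^{-2sw_0+sq/\alpha}.$$

For $q=0$, take $s=\theta/2$. For $q\ge1$, use $U_A\le2^{-(1-\psi_1)(w_0+q)}(A2^{m-v})^{\psi_1/2}$ and take $s=\theta\psi_1/2$. Since $1-\psi_1-\psi_1/(2\alpha)=1/2$, each set of levels contributes at most $C2^{-\theta w_0-\theta q/2}$. ∎

The choice $z_i=(w_0+v\sigma_i)_+/\alpha_i$ satisfies the condition on $j_i$ for all levels, and $\sum z_i-v\le w_0/\alpha$. If $A\le1$, take $w_0=W:=\psi_1\log_2(1/A)$. If $A>1$, use Proposition 5(i). We obtain

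$$\sum_{|\mathbf j|\ge v}U_A\le C\min\{1,A\}^{\psi_1}. \tag{14}$$

If some $\sigma_i<0$, then $\sum z_i-v\le w_0/\alpha-c'\min\{w_0,v\}$ for some $c'>0$. We may then take $w_0=W+c'\psi_1\min\{W,v\}$, which gives for $A\le1$

$$\sum_{|\mathbf j|\ge v}U_A\le CA^{\psi_1}(A^c+2^{-cv}). \tag{15}$$

#### The case $t>2^{\sqrt L}$

Consider a set $\mathcal I$ of $l$ cells in a block. Let $g$ be one of the functions $\sum_{I\in\mathcal I}\pm\varphi_I$ or $\pm\sum_{I\in\mathcal I}\mathbb 1_I$. By Bernstein's inequality,

$$\sum_{s=1}^n\big(g(X_s)-\mathbb E[g(X_s)]\big)\le\Big(2l\xi_l\sum_{I\in\mathcal I}\mu_I\Big)^{1/2}+l\xi_l$$

with probability at least $1-e^{-l\xi_l}$. There are at most $2(eM/l)^{2l}$ such functions, and $(eM/l)^l\ge M$. All these inequalities thus hold, in all blocks, outside an event of probability at most $\sum_{\mathbf j}2e^{-2t}/M\le e^{-t}$, for $n$ large.

When they hold,

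$$(Y-y)^*(l)\le\sqrt{2\mu^{**}(l)\xi_l}+\xi_l,\quad\mu^{**}(l)\le2N^{**}(l)+4\xi_l,\quad N^{**}(l)\le2\mu^{**}(l)+2\xi_l.$$

Hence $(Y-y)^*(l)\le\Lambda(l)\le C(\sqrt{\mu^{**}(l)\xi_l}+\xi_l)$, and Proposition 4(i) applies with $z=y$ and $\rho=0$.

For $l=2^{m-v}$, Proposition 5(iii) gives $(M/n)\Lambda(l)\le C2^{\gamma v}(\sqrt x+x)$ with $x=b_vl\xi_l/(n\lambda_v)$. Put $A_v=(1+v)^2/(n\lambda_v)$. Since $2^{-w}\le1$,

$$\frac Mn\min\{y^*(l),\Lambda(l)\}\le C2^{\gamma v}\Big(U_{A_v}+2^{-(1-2\theta)w}\min\Big\{1,\frac{tb_v}{n\lambda_v}\Big\}^\theta\Big).$$

We may increase $\theta$ so that $\theta\neq\psi_2$. By (7), (13), (14) and Proposition 5(i),

$$\|\hat f_t-f\|_p\le C\sum_v\lambda_v^{\psi_2}\min\{1,A_v\}^{\psi_1}+C\,\Omega(t/n)+C(t/n)^\theta.$$

If $\psi_1<\psi_2$, the sum is at most $Cn^{-\psi_1}$. Otherwise, splitting it at $m_1$ bounds it by $CL^2n^{-\psi_2}$, which is at most $C\,\Omega(t/n)$ because $t>2^{\sqrt L}$.

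#### The case $t\le2^{\sqrt L}$

When $\gamma>0$, replace each $\pi_i$ by $\min\{\pi_i,2/\gamma\}$. This enlarges the class and leaves $\alpha$, $\gamma$, $\kappa$ and criticality unchanged. We may therefore assume $1/\pi_i\ge\gamma/2$. The definition of $k=k_m$ gives

$$M^{1/k}\le2\cdot2^{(m-L)_+/(4p)}. \tag{16}$$

Let $\tilde y_I=\tilde N_Iy_I/\mu_I$, with $0/0=0$. This is the mean of $Z_I$ given the counts of the block. We apply Proposition 4(i) with $z=\tilde y$ and $\zeta=Z-\tilde y$.

**Lemma 2.** *In every block, $\mathbb P[\rho\ne0]\le2e^{-3k}$ and $\big\|\|\rho\|_1\big\|_{(t)}\le2e^{-3k/t}\|\Lambda(1)\|_{(t)}$.*

*Proof.* Condition on the counts, and number the cells by decreasing $\tilde N_I$. The $\zeta_I$ are independent, and each is a centered sum of $\tilde N_I$ independent variables with values in $[-1,1]$. For $x\ge1$ and $l'\ge l$, Hoeffding's inequality and (5) give

$$\mathbb P[|\zeta_{l'}|>x\Lambda(l)]\le2e^{-4}(l/l')^2(el)^{-3kx^2/l}.$$

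The sum $\Sigma$ of these probabilities over $l'\ge l$ is at most $4e^{-4}l(el)^{-3kx^2/l}$. If $\zeta^*(2l-1)>x\Lambda(l)$, at least $l$ of these independent events occur. This has probability at most $(e\Sigma/l)^l\le(el)^{-3kx^2}$. Taking $x=1$ and summing over $l$ proves the first bound.

Let $E_l=(\zeta^*(2l-1)-\Lambda(l))_+$. Then $\mathbb P[E_l>x\Lambda(l)]\le(el)^{-3k}e^{-6kx}$ for $x\ge0$. Since $t\le k$, the conditional $t$-th moment of $E_l$ is at most $\Lambda(1)^t(el)^{-3k}$. We conclude with $\|\rho\|_1\le\sum_llE_l$. ∎

**Lemma 3.** *For $\theta\in[0,1/2]$,*

$$\|\tilde N_I\|_{(k)}\le e\mu_I,\qquad\|\tilde y_I\|_{(k)}\le e|y_I|,\qquad\|\tilde y_I-y_I\|_{(k)}\le Ck^\theta|y_I|^{1-\theta}. \tag{17}$$

*Moreover, let $m\le m_1$ and let $u\in(0,\infty]$ satisfy $1/u\ge\gamma/4$. If $\|z_I\|_{(k)}\le\beta_I$ for all $I$, then*

$$\Big\|\max_{l'\ge l}(l'/l)^{1/u}z^*(l')\Big\|_{(k)}\le2^{1+1/u}\Big(\frac1l\sum_{l'>l/2}\beta^*(l')^u\Big)^{1/u}, \tag{18}$$

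*with the usual convention for $u=\infty$.*

*Proof.* For $N\ge k$, we have $(N/e)^k\le N(N-1)\cdots(N-k+1)$. The corresponding factorial moment of $N_I$ is at most $\mu_I^k$. This gives the first two bounds.

We also have $\|\tilde N_I-\mu_I\|_{(k)}\le C\min\{\mu_I,\sqrt{k\mu_I}\}$. For $\mu_I\le k$ this follows from the first bound. For $\mu_I>k$ it follows from Bernstein's inequality and $|\tilde N_I-N_I|\le k$. Multiplying by $|y_I|/\mu_I\le1$ gives the third bound.

For (18), delete the $\lfloor l/2\rfloor$ cells with the largest $\beta_I$, and call the remaining vectors $z'$ and $\beta'$. For $l'\ge l$, we have $z^*(l')\le(2/l')^{1/u}\|z'\|_u$. Minkowski's inequality if $u\le k$, and $\|z'\|_u\le\|z'\|_k$ otherwise, give

$$\big\|\|z'\|_u\big\|_{(k)}\le M^{(1/k-1/u)_+}\|\beta'\|_u.$$

Since $m\le m_1$ implies $(m-L)_+\le\gamma m$, (16) bounds the power of $M$ by $2$. ∎

By (4) and Proposition 4,

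$$\|\hat f_t-f\|_p\le C\mathcal N(a)+C\sum_{|\mathbf j|>m_1}\frac{M^{1-1/p}}n\big(\|\tilde y\|_p+\|y\|_p\big)+C\sum_{\mathbf j}D_{\mathbf j}. \tag{19}$$

Here $D_{\mathbf j}=n^{-1}M^{1-1/p}\|\rho\|_1$ and, with $l=2^{m-v}$,

$$a_{\mathbf j,v}=\frac Mn\Big(\min\{\tilde y^*(l),\Lambda(l)\}+(\tilde y-y)^*(l)\Big)\mathbb 1_{m\le m_1}.$$

For $m\le m_1$ we used (7), together with the fact that the sum of $l^{1/p}\rho(l)$ over powers of two is at most $2\|\rho\|_1$. For $m>m_1$ we took $\ell^p$ norms in Proposition 4(i).

By (17) and Proposition 5(v), the second term of (19) has $\|\cdot\|_{(t)}$ norm at most $C\varepsilon_n$. We bound the other two in four steps.

*Step 1: the cost of $k$.* Fix $\theta_0\ne\psi_2$ with $\psi_1<\theta_0<\min\{1/2,\alpha/(1+\alpha)\}$. Put $\delta_v=\min\{1,k_vb_v/(n\lambda_v)\}$. We claim that

$$\mathcal S:=\sum_v\lambda_v^{\psi_2}\delta_v^{\theta_0}\le C(\varepsilon_n+\Omega(t/n)). \tag{20}$$

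Write $k_v=t+(k_v-t)$. The part $t$ is handled by (13), since $(t/n)^{\theta_0}\le n^{-\psi_1}$ for $n$ large. If $\gamma=0$, then $k_v-t\le CL$, and we apply (13) with $x=L/n$.

If $\gamma>0$, then $k_v-t\le C\log(e+n\lambda_v)$. Indeed, $k_v-t$ is bounded for $v\ge(1+\gamma/2)L$, while $n\lambda_v\ge n^{\gamma/2}$ for smaller $v$. This logarithm is absorbed by replacing $\theta_0$ with a smaller exponent in $(\psi_1,\theta_0)\setminus\{\psi_2\}$. We then apply (13) with $x=1/n$.

*Step 2: reduction of $\mathcal N(a)$.* Let $m\le m_1$, and take $u$ from Proposition 5(ii). Apply (18) to $\tilde y$ with exponent $u$, and to $\tilde y-y$ with exponent $u/(1-\theta)$ for $\theta\in\{0,\theta_0\}$. Using $k_m\le k_v$ and $m-v\le w/\alpha$, we get

$$\frac Mn\|\tilde y^*(l)\|_{(k)}\le C2^{\gamma v-w},\qquad\frac Mn\|(\tilde y-y)^*(l)\|_{(k)}\le C2^{\gamma v}2^{-(1-\theta_0-\theta_0/\alpha)w}\delta_v^{\theta_0}.$$

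For any $u\ge1$, the inequality $\log x\le ux^{1/u}$ gives

$$\Lambda(l)^2\le C\Big(u+\frac{k\log(el)}l\Big)\max_{l'\ge l}(l'/l)^{1/u}\tilde N^*(l'). \tag{21}$$

Take $u=2/\gamma$ if $\gamma>0$, and $u=1+v$ if $\gamma=0$. By (18) and Proposition 5(iii), the maximum has $\|\cdot\|_{(k)}$ norm at most $C(n/M)2^{\gamma v}b_v$. With $A_v=b_v^2/(n\lambda_v)$, it follows that

$$\frac Mn\|\Lambda(l)\|_{(k)}\le C2^{\gamma v}\Big(\sqrt{A_v2^{m-v}}+\sqrt{(1+w/\alpha)k_vb_v/(n\lambda_v)}\Big).$$

The minimum of $2^{-w}$ and the last square root is at most $C2^{-cw}\delta_v^{\theta_0}$. Therefore

$$\|a_{\mathbf j,v}\|_{(t)}\le CB_{\mathbf j,v}+C2^{\gamma v-cw}\delta_v^{\theta_0},\qquad B_{\mathbf j,v}=\min\Big\{\frac Mn\|\tilde y^*(l)\|_{(k)},\,2^{\gamma v}U_{A_v}\Big\}\mathbb 1_{m\le m_1}.$$

Since $t\ge p$, Minkowski's inequality and Proposition 5(i) give $\|\mathcal N(a)\|_{(t)}\le C\mathcal N(B)+C\mathcal S$.

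*Step 3: $\mathcal N(B)\le C\varepsilon_n$.* If $\psi_1\ne\psi_2$, then (14) gives

$$\mathcal N(B)\le C\sum_{v\le m_1}\lambda_v^{\psi_2}\min\{1,A_v\}^{\psi_1}\le C\big(n^{-\psi_1}+(\ell_n^2/n)^{\psi_2}\big).$$

If $\psi_1=\psi_2$ and some $\sigma_i<0$, then $\gamma>0$, and (15) gives

$$\mathcal N(B)\le Cn^{-\psi}\sum_{v\le m_1}\big((n\lambda_v)^{-c}+2^{-cv}\big)\le Cn^{-\psi}.$$

Suppose now that the class is critical, so that $p>1$. Take $\varepsilon$ and $w_v$ from (10). Let $\mathcal J_q$ be the set of levels for which $q$ is the smallest non-negative integer such that $\alpha_ij_i\le\log_2(1/\varepsilon)+q$ for all $i\in\mathcal P$. We claim that, for $v\le m_1$ and fixed $\theta\in(0,1]$,

$$\sum_{\mathbf j\in\mathcal J_q,\,|\mathbf j|\ge v}(2^{-v/p}B_{\mathbf j,v})^\theta\le C\big(2^{\kappa q/2}\varepsilon L^{-1/p}\big)^\theta. \tag{22}$$

If $w_v<0$, this follows from Proposition 5(i) and (10). Otherwise, put $z_i=(w_v+v\sigma_i)/\alpha_i$ for $i\notin\mathcal P$, and $z_i=(\log_2(1/\varepsilon)+q)/\alpha_i$ for $i\in\mathcal P$. Then

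$$\sum_i z_i-v=w_v/\alpha+\kappa q-(\kappa/p)\log_2L.$$

By (10), Lemma 1 applies with $w_0=w_v$ and $A=2^{-\kappa q}\ell_n^2/(n\lambda_v)$. As $b_v\le2\ell_n$, we have $U_{A_v}\le2^{1+\kappa q/2}U_A$, and (22) follows.

Taking $\theta=1$ shows that $\mathcal J_0$ contributes at most $C\varepsilon$ to $\mathcal N(B)$, since there are $O(L)$ values of $v$.

Let $q\ge1$. Each level of $\mathcal J_q$ has a direction $i\in\mathcal P$ with $\alpha_ij_i-\log_2(1/\varepsilon)\in(q-1,q]$. There are boundedly many such pairs $(i,j_i)$, and $j_i\ge1$ for $n$ large. For $g=g_{i,j_i}$, (12) gives $\|g\|_p\le C2^{-q}\varepsilon$ and $y^*(l')\le C(n/M)g^{**}(l'/M)$. By (18) with $u=2p$,

$$2^{-v/p}B_{\mathbf j,v}\le C\sum_{v'=0}^{v+1}2^{-(v-v')/(2p)}\,2^{-v'/p}g^{**}(2^{-v'}).$$

Let $G_q(v)$ be the sum of these right-hand sides over the pairs $(i,j_i)$. Young's inequality and Hardy's inequality $\|g^{**}\|_p\le C\|g\|_p$ give $\|G_q\|_{\ell^p}\le C2^{-q}\varepsilon$.

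By (22), the sum of $2^{-v/p}B_{\mathbf j,v}$ over $\mathcal J_q$ is at most $CG_q(v)^{1-\theta}(2^{\kappa q/2}\varepsilon L^{-1/p})^\theta$. Hölder's inequality over $v\le m_1$ then bounds the contribution of $\mathcal J_q$ to $\mathcal N(B)$ by $C\varepsilon2^{-q(1-\theta-\theta\kappa/2)}$. This is summable in $q$ for $\theta$ small.

*Step 4: the remainders $D_{\mathbf j}$.* By (21) with $u=k$, we have $\Lambda(1)^2\le Ck\|\tilde N\|_k$. The non-zero entries of $\tilde N$ are at least $k$, so also $\Lambda(1)\le C\|\tilde N\|_k$. Lemma 2 and (17) give

$$\|D_{\mathbf j}\|_{(t)}\le Ce^{-3k/t}\,\frac{M^{1-1/p}}n\min\big\{\|\mu\|_k,\sqrt{k\|\mu\|_k}\big\}. \tag{23}$$

Suppose that $\gamma>0$. By Proposition 5(iv), $\|\mu\|_k\le M^{(1/k-\gamma/2)_+}n\lambda_m\eta_{\mathbf j}$. For $m\le m_1$, the power of $M$ is at most $2$, and these levels contribute at most $C\sum_m\lambda_m^{\psi_2}\delta_m^{1/2}\le C\mathcal S$. By (16), the other levels contribute at most

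$$C\sum_{m>m_1}2^{-(1/p-\gamma)m}\big(1+2^{(m-L)/(4p)-\gamma m/2}\big)\le Cn^{-\psi_2}.$$

Here both series decrease geometrically because $\gamma<1/p$, and we used $m_1-L=\gamma m_1$.

Suppose that $\gamma=0$. By Proposition 5(iii), $\|\mu\|_\infty\le C(n/M)(1+m)$. Then (16) and (23) give

$$\|D_{\mathbf j}\|_{(t)}\le Ce^{-3k/t}(1+m)2^{-m/p+(m-L)_+/(4p)}.$$

The levels with $m>L+\sqrt L$ contribute at most $Cn^{-1/p}$. For the other levels, $k\ge t+2p\sqrt L$. By Lemma 2, all their remainders vanish outside an event of probability at most $CL^de^{-3t-6\sqrt L}\le e^{-t}/2$.

When $t=p$, no event needs to be excluded. Indeed, $e^{-3k/p}$ is at most $1/n$ for $m\le L$, and at most $e^{-6\sqrt L}$ for $L<m\le L+\sqrt L$. These levels then also contribute at most $Cn^{-1/p}$.

*Conclusion.* Outside an event of probability at most $e^{-t}/2$, the loss is bounded by a random variable whose $\|\cdot\|_{(t)}$ norm is at most $C(\varepsilon_n+\Omega(t/n))$. This variable exceeds $2e$ times its norm with probability at most $e^{-t}/2$, which proves the deviation bound. For $t=p$ there is no exceptional event, and $\Omega(p/n)\le C\varepsilon_n$. This proves the risk bound. ∎

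### 4.6. Proof of Proposition 7

Since $pL/(p-1)>m_1$, Proposition 5(v) bounds the discarded part of $f$ by $Cn^{-\psi}$. The bounds for the remaining blocks are unchanged.

There are $O(L^d)$ such blocks. Each has at most $n$ non-empty cells, which can be listed and sorted in $O(n\log n)$ operations. The thresholds (6) only require partial sums. In (5), it suffices to examine the last rank $l'\ge l$ of each distinct positive count, and there are at most $\tilde N^*(l)\le n/l$ of these. Summing over $l\le n$ gives $O(n\log n)$ operations per block. ∎
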